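\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,tabularx,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Power-Law Spectra and Angular Transport in\\ Deep ReLU Networks Trained by Gradient Descent}
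\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of Geometric and Spectral Alignment assumes that layer spectra follow a power law whose exponent changes little with depth, and it measures how dominant singular subspaces pass from one layer to the next. This paper derives both phenomena from training, for the learned part of the weights.

We consider wide ReLU and leaky ReLU networks of any depth, with or without skip connections. All layers are trained by gradient descent in the feature-learning regime, for any fixed number of steps of any size, on data from a $d$-dimensional manifold. Under a nonvanishing condition on the residual, the $j$th singular value of the learned part of every hidden matrix is of exact order $j^{-1-2/d}$ in the wide limit. The exponent does not depend on the layer, the number of steps, the target or the ambient dimension, and no power law is assumed of the data. Each layer also carries its dominant input window into that of the next layer: a fixed fraction of the singular values of the transport matrix is bounded below, uniformly in the window size. The same proof shows that feature learning leaves the eigenvalue exponents of the feature kernels and of the tangent kernel unchanged.
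\end{abstract}

\tableofcontents

\section{Introduction}

Liu et al.\ \cite{gsa} build a certificate theory for chains of layer matrices on a spectral hypothesis: the singular values of layer $k$ are comparable to $j^{-\alpha_k}$. Further hypotheses keep $\alpha_k$ nearly constant in $k$. The resulting dominant windows are then used to define transport matrices between adjacent layers. The motivation is empirical. Heavy-tailed weight spectra \cite{mm} and alignment across depth \cite{lp} are seen in trained networks, although much of each weight matrix stays random \cite{thamm}. This paper asks whether training produces such structure, and with which exponent.

The basic data are a network with $L$ hidden layers of width $n$, a data manifold of dimension $d$, and $T$ steps of gradient descent in the maximal update parametrization \cite{tp4}. In this scaling the features of every layer move by order one. Let $W_l$ be the $l$th trained hidden matrix and $A_l$ its difference from initialization. Let $V_l^{(R)}$ contain the top $R$ right singular vectors of $A_l$. Under Assumption~\ref{ass:residual}, Theorems~\ref{thm:spectral} and~\ref{thm:angular} give constants $c,C,K$ such that, for each $j$ and $R$, with probability tending to one as $n\to\infty$,
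\begin{equation}\label{eq:main}
c\,j^{-1-2/d}\le\sigma_j(A_l)\le C\,j^{-1-2/d},
\qquad
\sigma_R\Bigl((V_{l+1}^{(KR)})^\top W_l\,V_l^{(KR)}\Bigr)\ge c .
\end{equation}
The constants do not depend on $j$ or $R$. If $V_{l+1}^{(KR)}$ were an independent uniformly random frame, the last matrix would tend to zero.

The closest spectral results concern kernels. Eigenvalue decay is known for random ReLU features \cite{bach} and for deep networks in the kernel regime \cite{bb}. Velikanov and Yarotsky \cite{vy} derive such exponents from the diagonal singularity of the kernel. Power laws present in the input or the target are inherited by random features \cite{pxz} and by shallow quadratic networks \cite{def}. Under feature learning, outliers of weight spectra have been described after one step in two-layer networks \cite{ba}, and by dynamical mean-field theory at general depth \cite{lpb}. We know of no earlier derivation of an exact weight exponent for deep nonlinear networks under plain gradient descent with feature learning.

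The main difficulty is that trained preactivations are not Gaussian, and their kernels have no closed form. Gradients from different steps could also cancel. We isolate the randomness that each step uses for the first time, which we call its innovation. Chen, Yang, Zhao and Gu \cite{cyzg} used such a filtration to prove linear independence of finitely many features for smooth activations. Here we need sharp bounds at every frequency, on a continuum of inputs and with discontinuous gates. The proof follows the chain
\[
\begin{aligned}
\text{nondegenerate innovation}
&\Longrightarrow \text{stable gates and bounded responses}\\
&\Longrightarrow \text{forward smoothness exactly }\tfrac32,\ \text{backward exactly }\tfrac12\\
&\Longrightarrow \text{power law, transport, and the next innovation}.
\end{aligned}
\]
A field of smoothness $s$ contributes the exponent $\frac12+\frac sd$. A weight gradient pairs one forward and one backward field, which gives $1+\frac2d$.

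\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{XXl}
\toprule
\textbf{Object in \cite{gsa}} & \textbf{Conclusion for the learned matrices} & \textbf{Location}\\
\midrule
Approximate power-law orbit & $\sigma_j(A_l)\asymp j^{-1-2/d}$ & Theorem~\ref{thm:spectral}\\
Short path of exponents & One exponent for all layers & Corollary~\ref{cor:rank}\\
Effective-rank window & $R_\eps(A_l)\asymp\eps^{-d/(d+4)}$ & Corollary~\ref{cor:rank}\\
Transport between windows & Nondegenerate at every window size & Theorem~\ref{thm:angular}\\
\bottomrule
\end{tabularx}
\caption{Assumed or measured properties and the corresponding consequences of training.}
\end{table}

\section{Network model and infinite-width notation}

Let $S$ be the unit sphere of $\R^D$. Let $M\subseteq S$ be a compact smooth submanifold without boundary, of dimension $d\ge1$, with normalized volume $dx$. Integrals are over $M$ unless stated otherwise. Fix $L\ge2$, a skip coefficient $\beta\ge0$ and a slope $0\le\kappa<1$, and set
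\[
\phi(u)=\max\{u,\kappa u\},\qquad \phi'(u)=\kappa+(1-\kappa)\one_{\{u>0\}},\qquad \alpha=1+\frac2d .
\]
We give $\R^n$ the inner product $\ip uv=u^\top v/n$ and write $(u\otimes v)y=\ip vy\,u$. Singular values of $n\times n$ matrices are then the usual ones.

\begin{definition}[Network and training]\label{def:network}
The parameters are $w\in(\R^n)^D$, $W_2,\dots,W_L\in\R^{n\times n}$ and $a\in\R^n$. The forward fields are
\[
z^1(x)=w\cdot x,\qquad h^l=\phi(z^l),\qquad z^l=\beta z^{l-1}+W_lh^{l-1},\qquad f(x)=\ip a{h^L(x)} .
\]
The backward fields are, with $\delta^{L+1}=0$,
\[
g^L=a,\qquad g^l=W_{l+1}^*\delta^{l+1},\qquad \delta^l=\beta\delta^{l+1}+\phi'(z^l)\,g^l .
\]
Initially all entries are independent, $N(0,1)$ for $w$ and $a$, and $N(0,1/n)$ for $W_l$. The risk is $\int\ell(f(x),x)\,dx$, where $\partial_1\ell$ is locally Lipschitz on $\R\times M$. The data density and the labels are part of $\ell$. With residual $r_t(x)=\partial_1\ell(f_t(x),x)$ and arbitrary steps $\eta_t>0$, gradient descent in the maximal update parametrization is
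\begin{gather*}
W_{l,t+1}=W_{l,t}-\eta_tG_{l,t},\qquad G_{l,t}=\int r_t\,\delta_t^l\otimes h_t^{l-1}\,dx,\\
w_{t+1}=w_t-\eta_t\int r_t\,\delta^1_t\,x\,dx,\qquad a_{t+1}=a_t-\eta_t\int r_t\,h_t^L\,dx .
\end{gather*}
For fixed $T\ge1$, the \emph{learned matrix} is $A_l=W_{l,T}-W_{l,0}$.
\end{definition}

Positive constants $c,C$ may depend on $M,\ell,L,\beta,\kappa,T$ and the steps. The symbol $\asymp$ denotes two-sided bounds with such constants. We use throughout
\begin{equation}\label{eq:kyfan}
\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y),\qquad \sigma_{i+j-1}(XY)\le\sigma_i(X)\sigma_j(Y).
\end{equation}

\begin{definition}[Limit network]
Let $\Omega$ be the product space of the following independent standard Gaussians: the $D$ coordinates of $w_0$, a scalar $a_0$, and sequences $(\gamma_{l,k})_k$, $(\gamma'_{l,k})_k$ for $2\le l\le L$. Let $\cH=L^2(\Omega)$, and let $\Gamma\subset\cH$ be the closed span of these Gaussians. Choose an orthonormal basis $(e_k)$ of $\cH$. Define isometries $I_l,J_l:\cH\to\Gamma$ by $I_le_k=\gamma_{l,k}$ and $J_le_k=\gamma'_{l,k}$. The limit network is the recursion of Definition~\ref{def:network} on $\cH$, started from $w_0$, $a_0$ and
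\[
W_{l,0}=I_l+J_l^* .
\]
\end{definition}

Operator descriptions of this kind appear in \cite{yl,ccff}. From now on unmarked objects belong to the limit network, and finite-width objects carry a superscript $(n)$. Section~\ref{sec:finite} proves convergence.

\begin{assumption}[Nonvanishing residual]\label{ass:residual}
For every $t<T$ and all $\theta,e\in S$ there is $x\in M$ with $\theta\cdot x\ne0$ and $r_t(x)\,\phi'(\theta\cdot x)\,(e\cdot x)\ne0$.
\end{assumption}

\begin{remark}[When the assumption holds]
For ReLU on $M=S$, it says that the residual does not vanish on an entire open hemisphere. For leaky ReLU on a connected analytic $M$ that spans $\R^D$, it says only that $r_t\not\equiv0$. For the logistic loss $q(x)\log(1+e^{-y(x)u})$, with Lipschitz density $q$ and labels $y=\pm1$ locally constant on $\{q>0\}$, we have $\{r_t\neq0\}=\{q>0\}$. The assumption then concerns the data alone.
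\end{remark}

All fields are defined on $\R^D\setminus\{0\}$ and are positively homogeneous. By induction each $W_{l,t}$ is bounded, so $z_t^l:S\to\cH$ and $r_t$ are Lipschitz. Define the Jacobian fields, with values in $\cH^D$, by
\[
Z^1=w,\qquad H^l=\phi'(z^l)Z^l,\qquad Z^l=\beta Z^{l-1}+W_lH^{l-1}.
\]
Then $z^l(x)=x\cdot Z^l(x)$ and $h^l(x)=x\cdot H^l(x)$.

\begin{definition}[Inputs, past and innovation]
Step $t$ first \emph{feeds} all coordinates of $H_t^{l-1}(x)$, $x\in S$, to $I_l$, for $l=2,\dots,L$ in turn. It then feeds $\delta^l_t(x)$, $x\in S$, to $J_l$, for $l=L,\dots,2$. At any moment the \emph{revealed} $\sigma$-field is generated by $w_0$, $a_0$ and the images of the inputs fed so far. For $t\ge1$, the \emph{past} $\cP_t$ is the revealed $\sigma$-field just before $\delta^2_{t-1}$ is fed to $J_2$. The past $\cP_0$ is generated by $a_0$. The \emph{innovation projection} is
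\[
\Pi_t=1-\E[\,\cdot\mid\cP_t].
\]
\end{definition}

Let $U$ be one of the isometries, and let $y$ be orthogonal to its inputs so far. Then $Uy$ is independent of the revealed $\sigma$-field. Therefore
\begin{equation}\label{eq:span}
X\text{ is revealed}\quad\Longrightarrow\quad U^*X\text{ lies in the closed span of the inputs of }U\text{ so far}.
\end{equation}
By induction, every field is revealed as soon as it is computed. In particular, $a_t$, all $H_s^l$ with $s<t$, and all $\delta_s^l$ with $s<t$ and $l\ge2$ are $\cP_t$-measurable.

Let $\Gamma_t$ be the orthogonal complement in $\Gamma$ of the Gaussians that generate $\cP_t$, and let $(\gamma_k)$ be an orthonormal basis of it. Call a variable \emph{$t$-Gaussian} if it equals $m+\sum_k\theta_k\gamma_k$, where $m$ and $(\theta_k)\in\ell^2$ are $\cP_t$-measurable. The coordinates of $w_t$ are $t$-Gaussian. This is clear for $t=0$, and for $t\ge1$ \eqref{eq:span} gives
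\begin{equation}\label{eq:w}
w_t=-\eta_{t-1}\int r_{t-1}(x)\,\phi'(w_{t-1}\cdot x)\,\bigl(J_2\delta_{t-1}^2(x)\bigr)\,x\,dx+(\cP_t\text{-measurable}).
\end{equation}
Let $Q_l$ project onto the orthogonal complement of the inputs fed to $I_l$ before step $t$. Then $Q_l\Pi_t=\Pi_t$, and \eqref{eq:span} also gives
\begin{equation}\label{eq:Z}
Z_t^l(x)=\beta^{l-1}w_t+\sum_{k=2}^l\beta^{l-k}I_kQ_kH_t^{k-1}(x)+(\cP_t\text{-measurable}).
\end{equation}
So all $Z_t^l(x)$ and $z_t^l(x)$ are $t$-Gaussian. The displayed summands are independent given $\cP_t$.

\begin{lemma}[Intertwining of adjacent layers]\label{lem:intertwine}
Set $\pi_t^l(x)=\E\,\phi'(z_t^l(x))$. For $y\in\Pi_t\cH$,
\begin{align}
\ip{I_ly}{h_t^l(x)}&=\pi_t^l(x)\,\ip y{h_t^{l-1}(x)} &&(2\le l\le L),\label{eq:intF}\\
\ip{J_{l+1}y}{\delta_t^l(x)}&=\pi_t^l(x)\,\ip y{\delta_t^{l+1}(x)} &&(2\le l<L).\label{eq:intB}
\end{align}
In these ranges $I_ly$ and $J_{l+1}y$ belong to $\Pi_t\cH$.
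\end{lemma}

\begin{proof}
The vector $y$ is orthogonal to all inputs of earlier steps, so its images lie in $\Gamma_t$. By \eqref{eq:Z}, $\Cov(I_ly,z_t^l(x)\mid\cP_t)=\ip y{h_t^{l-1}(x)}$. Conditional Gaussian integration by parts gives \eqref{eq:intF}.

For \eqref{eq:intB}, consider the moment just before $\delta_t^{l+1}$ is fed. Let $y'$ be the component of $\delta_t^{l+1}(x)$ orthogonal to the earlier inputs of $J_{l+1}$. Then $\delta_t^l(x)$ equals $\phi'(z_t^l(x))J_{l+1}y'$ plus a revealed variable, and $z_t^l(x)$ is revealed. The pair $(J_{l+1}y,J_{l+1}y')$ is independent of the revealed $\sigma$-field and has covariance $\ip y{\delta_t^{l+1}(x)}$.
\end{proof}

\section{Gate stability and response bounds}

The terms $I_l^*X$ and $J_l^*X$ record the reuse of a matrix in both passes. We call them responses. They are bounded in $L^2$, but the discontinuous gate $\phi'$ requires higher moments. We obtain these from stability under shifts of the Gaussian measure. The theorems of Fernique, Dudley and Cameron--Martin used below can be found in \cite{bog}.

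\begin{definition}[Envelope]
An \emph{envelope} is a variable $\Lambda=C(1+N)^p$, where $p\ge0$, $N=\sup_i|\xi_i|$ for a countable family $\xi_i\in\Gamma$, and $N<\infty$ almost surely.
\end{definition}

Envelopes have all moments, by Fernique's theorem. Their finite sums and products are dominated by envelopes.

\begin{lemma}[Gate stability]\label{lem:gate}
For every envelope $\Lambda$ and $c>0$ there is a $\cP_t$-measurable envelope $\Lambda'$ such that
\[
\E\bigl[\Lambda\,|\phi'(z)-\phi'(z')|\bigm|\cP_t\bigr]\le\Lambda'\,\E\bigl[|z-z'|\bigm|\cP_t\bigr]
\]
for all $t$-Gaussian $z,z'$ with $\Var(z\mid\cP_t)\ge c$.
\end{lemma}

\begin{proof}
Orthogonal projections inside $\Gamma$ are conditional expectations. By Jensen's inequality, projecting all the $\xi_i$ does not increase the moments of their supremum. Write $N\le N'+N''$, where $N'$ and $N''$ are the suprema of the past components and of the $\Gamma_t$ components.

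Condition on $\cP_t$ and put $\rho=\E[|z-z'|\mid\cP_t]$. There are independent standard Gaussians $\gamma,\gamma'\in\Gamma_t$ with
\[
z=m+s\gamma,\qquad z-z'=b_0+b_1\gamma+b_2\gamma',\qquad s^2\ge c,\qquad |b_i|\le C\rho .
\]
Also $N''\le N'''+C|\gamma|$, where $(N''',\gamma')$ is independent of $\gamma$ and the moments of $N'''$ are bounded by those of $N$. The gates differ only if
\[
|m+s\gamma|\le|z-z'|\le C\rho\,(1+|\gamma|)(1+|\gamma'|).
\]
On $k\le|\gamma|<k+1$ this confines $\gamma$ to an interval of length $C\rho(k+2)(1+|\gamma'|)$. Integrating first in $\gamma$, we bound the left side of the lemma by
\[
C\rho\,(1+N')^p\;\E\bigl[(1+N''')^p(1+|\gamma'|)\bigr]\sum_{k\ge0}(k+2)^{p+1}e^{-k^2/2}\le C\rho\,(1+N')^p .\qedhere
\]
\end{proof}

\begin{definition}[Shifts and tame families]
Let $U$ be one of the isometries and let $y\in\cH$. The \emph{shift} $\tau=\tau_{U,y}$ is the translation of $\Omega$ that replaces each $Ue$ by $Ue+\ip ye$ and fixes the other coordinates. Its size $|\tau|$ is the supremum of $|\ip ye|$ over the inputs $e$ fed to $U$ so far.

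A family in $\cH$ is \emph{tame} if one envelope dominates each member almost surely, and if for every envelope $\Lambda$ there is $C$ with
\[
\E\bigl[\Lambda\,|X\circ\tau-X|\bigr]\le C|\tau|
\]
for all members $X$ and all shifts $\tau$.
\end{definition}

Shifts preserve null sets, by the Cameron--Martin theorem. They also preserve the class of $t$-Gaussian variables. A tame family stays tame as more inputs are fed, since $|\tau|$ can only grow. Tameness passes to sums and constant multiples. It passes to closed absolutely convex hulls, by taking almost surely convergent subsequences and applying Fatou's lemma. Hence it passes to integrals against uniformly bounded scalar functions.

\begin{lemma}[Bounded response]\label{lem:response}
For a tame family there is $C$ such that, for every member $X$, the vector $U^*X/C$ lies in the closed absolutely convex hull of the inputs fed to $U$ so far.
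\end{lemma}

\begin{proof}
The Cameron--Martin formula reads $\E[X\circ\tau_{U,\eps y}]=\E[X\exp(\eps Uy-\eps^2\|y\|^2/2)]$. The derivative at $\eps=0$ is $\ip{U^*X}y$. Tameness therefore gives $|\ip{U^*X}y|\le C\sup_e|\ip ye|$ for every $y\in\cH$. The claim follows from the Hahn--Banach separation theorem.
\end{proof}

\section{Nondegeneracy of the forward and backward fields}

\begin{definition}[Regular step]
Step $t$ is \emph{regular} if:
\begin{enumerate}[label=(R\arabic*)]
\item $w_t$, $a_t$ and the inputs of all earlier steps are tame at the start of step $t$;
\item $a_t\ne0$ in $\cH$;
\item the eigenvalues of $\Cov(w_t\mid\cP_t)$ lie almost surely in some interval $[c,C]$.
\end{enumerate}
\end{definition}

Step $0$ is regular. We study one regular step, omit its index on fields, and then show that the next step is regular. Define operators $F^l,B^l:L^2(M)\to\cH$ by
\[
F^l\psi=\int\psi\,h^l\,dx,\qquad B^l\psi=\int\psi\,\delta^l\,dx .
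\]
With functions acting by multiplication, $G_l=B^l\,r\,(F^{l-1})^*$.

\subsection{Forward fields}

For $u\in L^2(S)$ let $\cT u(x)=\int_Su(\theta)\phi(\theta\cdot x)\,d\theta$, where $d\theta$ is surface measure. The operator $\cT$ is diagonal in spherical harmonics. Its multipliers are nonzero in degrees $0$ and $1$. In even degree $k\ge2$ their modulus is $\asymp k^{-(D+2)/2}$ \cite[Appendix D]{bach}. (The slope $\kappa$ only rescales the even and linear parts.) Thus constants and linear functions are in the range of $\cT$, and each smooth even $\xi$ on $S$ can be written, linearly in $\xi$, as
\begin{equation}\label{eq:bach}
\xi=\cT u,\qquad \|u\|\le C\|\xi\|_{H^{(D+2)/2}(S)} .
\end{equation}

\begin{lemma}[Forward innovation]\label{lem:forward}
At a regular step, set $p^1=1$ and $p^l=\pi^lp^{l-1}$. There are bounded linear maps $\Xi^l:L^2(S)\to\Pi_t\cH$ with
\[
\ip{\Xi^lu}{h^l(x)}=p^l(x)\,\cT u(x)\qquad(x\in S,\ 1\le l\le L).
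\]
Moreover $\Var(z^l(x)\mid\cP_t)\ge c$ and $\pi^l(x)\ge c$, uniformly on $S$.
\end{lemma}

\begin{proof}
Let $\varrho$ be the conditional density of $w_t$ given $\cP_t$. Choose $E\in\cP_t$ of positive probability on which the conditional mean is bounded. By (R3), on $E$ we have $\varrho\ge c$ on the shell $1\le|w|\le2$. Choose a bounded $\chi$ supported in $[1,2]$ with $\int_1^2\chi(s)s^{D-1}ds=0$ and $\int_1^2\chi(s)s^Dds=1$. Put
\[
\Xi^1u=\frac{\one_E\,\chi(|w_t|)\,u(w_t/|w_t|)}{\Prob(E)\,\varrho(w_t)} .
\]
Polar coordinates give $\|\Xi^1u\|\le C\|u\|$, $\E[\Xi^1u\mid\cP_t]=0$ and $\ip{\Xi^1u}{h^1(x)}=\cT u(x)$. For $l\ge2$ set $\Xi^l=I_l\Xi^{l-1}$ and apply \eqref{eq:intF}.

The variance bound for $l=1$ is (R3). Suppose it holds up to layer $l$. Since $\|z^l(x)\|$ is bounded, the conditional mean of $z^l(x)$ exceeds $-C$ with probability at least $\frac12$. Hence $\Prob(z^l(x)>0)\ge c$, and so $\pi^l\ge c$ and $p^l\ge c$. Taking $u=1$ gives $\|\Pi_th^l(x)\|\ge c$. Finally, by \eqref{eq:Z},
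\[
\Var(z^{l+1}(x)\mid\cP_t)\ge\|Q_{l+1}h^l(x)\|^2\ge\|\Pi_th^l(x)\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Smoothness of trained fields]\label{lem:smooth}
At a regular step the following hold.
\begin{enumerate}[label=(S\arabic*)]
\item The fields $Z^l,H^l,g^l,\delta^l$ are tame once computed, and they are $\frac12$-H\"older on $S$ in the norm of $\cH$.
\item The functions $\pi^l$ are Lipschitz.
\item The $\cH$-valued maps $z^l,h^l$ are $C^1$, with derivatives $Z^l,H^l$. The field $z^l$ has a version whose Lipschitz constant on $S$ is bounded by an envelope.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (S1) in the order of computation. It holds for $Z^1=w_t$ and $g^L=a_t$. Apart from sums, the recursion applies two kinds of operation to a tame $\frac12$-H\"older field $X$.

\emph{Gates.} Let $Y=\phi'(z)X$, where $z=z^l=x\cdot Z^l$ is already tame. Let $\Lambda$ dominate $X$. Then
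\[
|Y\circ\tau-Y|\le|X\circ\tau-X|+\Lambda\,|\phi'(z\circ\tau)-\phi'(z)| .
\]
Lemma~\ref{lem:gate} applies by Lemma~\ref{lem:forward}. Together with the tameness of $z$, it shows that $Y$ is tame. The same lemma gives
\begin{equation}\label{eq:jump}
\E\bigl[\Lambda^2|\phi'(z(x))-\phi'(z(x'))|\bigr]\le\|\Lambda'\|\,\|z(x)-z(x')\|\le C|x-x'| .
\end{equation}
So $Y$ is $\frac12$-H\"older. With $\Lambda=1$ this also proves (S2).

\emph{Matrices.} We have
\[
W_{l,t}X(x)=I_lX(x)+J_l^*X(x)-\sum_{s<t}\eta_s\int r_s(y)\ip{h_s^{l-1}(y)}{X(x)}\,\delta_s^l(y)\,dy .
\]
The first term is a Gaussian field with H\"older increments in $L^2$. By Dudley's theorem it is dominated by an envelope. A shift changes it by at most $|\tau|$, because $X$ has just been fed to $I_l$. The other two terms lie in a fixed multiple of the closed absolutely convex hull of earlier inputs, by Lemma~\ref{lem:response} and by inspection. They are therefore tame. The same argument applies to $W_{l,t}^*$, with $I_l$ and $J_l$ exchanged. Bounded operators preserve H\"older continuity, which completes (S1).

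For (S3), suppose $z^l$ has derivative $Z^l$. Since $\Prob(z^l(x)=0)=0$, dominated convergence shows that $h^l$ has directional derivatives given by $H^l$. These are continuous by (S1), so $h^l$ is $C^1$, and $z^{l+1}$ has derivative $Z^{l+1}$. Integration along arcs gives $|z^l(x)-z^l(x')|\le\Lambda|x-x'|$ almost surely, for an envelope $\Lambda$. Extension from a countable dense set gives the stated version.
\end{proof}

\subsection{Backward fields}

The gates of a deep trained network switch along curved and irregular hypersurfaces. The next lemma shows that random affine perturbations of any Lipschitz level set still detect every frequency. After a Fourier transform, the irregular part appears only as a factor of modulus one.

\begin{lemma}[Variance bound for curved half-spaces]\label{lem:radon}
Let $(\gamma_0,\gamma)$ be a nondegenerate Gaussian vector in $\R\times\R^D$. Let $m:M\to\R$ have supremum norm and Lipschitz constant at most $K$. For real $\psi\in L^2(M)$ set
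\[
\Phi(\gamma_0,\gamma)=\int\psi(x)\,\one_{\{\gamma_0+\gamma\cdot x+m(x)>0\}}\,dx .
\]
If $\psi\ne0$, then $\Var\Phi>0$. If $\omega\ge1$ and $\|\psi\|_{H^1}\le\omega\|\psi\|$, then
\[
\Var\Phi\ge c\,\omega^{-d-1}\|\psi\|^2,
\]
where $c$ depends only on $M$, $K$ and the Gaussian law.
\end{lemma}

\begin{proof}
Put $\widehat\psi(\lambda,\gamma)=\int\psi\,e^{i\lambda(\gamma\cdot x+m)}dx$. For $|\gamma|\le\rho$ and $0\le s\le1$, the function $\Phi(\cdot+s,\gamma)-\Phi(\cdot,\gamma)$ is supported in $|\gamma_0|\le\rho+K+1$. Its Fourier transform is $(e^{i\lambda s}-1)\widehat\psi(\lambda,\gamma)/(i\lambda)$. The Gaussian density is bounded below on compact sets, so the squared $L^2$ norm of this difference over $\R\times\{|\gamma|\le\rho\}$ is at most $C_\rho\Var\Phi$. Also $\int_0^1|e^{i\lambda s}-1|^2ds\ge2-2\sin1$ for $\lambda\ge1$. Plancherel's theorem and an average over $s$ give
\begin{equation}\label{eq:planch}
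\Var\Phi\ge c_\rho\int_1^\infty\lambda^{-2}\int_{|\gamma|\le\rho}|\widehat\psi(\lambda,\gamma)|^2\,d\gamma\,d\lambda .
\end{equation}
If the variance vanishes, then $\widehat\psi(1,\cdot)\equiv0$ by continuity. This function is the Fourier transform in $\R^D$ of the measure $\psi e^{im}dx$, so $\psi=0$.

For the second claim let $\omega\le\lambda\le2\omega$ and $v=\psi e^{i\lambda m}$. Then $\|v\|_{H^1}\le(K+1)\lambda\|\psi\|$. Take a smooth radial $\chi$ on $\R^D$, supported in the unit ball, with $0\le\chi\le1$ and $\chi(0)=1$. Its Fourier transform $k$ is real, even and rapidly decreasing. With $\nu=\rho\lambda$,
\begin{align*}
\rho^{-D}\int_{\R^D}\chi(\gamma/\rho)|\widehat\psi(\lambda,\gamma)|^2d\gamma
&=\iint v(x)\overline{v(y)}\,k(\nu(x-y))\,dx\,dy\\
&=\iint\Bigl(|v(x)|^2-\tfrac12|v(x)-v(y)|^2\Bigr)k(\nu(x-y))\,dx\,dy .
\end{align*}
As $\nu\to\infty$, the quantity $\nu^d\int k(\nu(x-y))\,dy$ converges uniformly in $x$ to a constant $c_0$. This constant is a positive multiple of the integral of $k$ over a $d$-dimensional subspace. By Fourier inversion it is a positive multiple of the integral of $\chi$ over the orthogonal complement, so $c_0>0$.

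In charts one has the standard bound $\iint_{|x-y|\le s}|v(x)-v(y)|^2\le Cs^{d+2}\|v\|_{H^1}^2$. Summing it over dyadic shells bounds the increment term by $C\nu^{-d-2}\|v\|^2_{H^1}$. For large $\rho$ the last display is therefore at least
\[
\nu^{-d}\|\psi\|^2\bigl(c_0/2-C(K+1)^2\rho^{-2}\bigr).
\]
Fix $\rho$ so large that the bracket is positive. The inner integral in \eqref{eq:planch} is then at least $c\lambda^{-d}\|\psi\|^2$. Integration over $\omega\le\lambda\le2\omega$ proves the claim.
\end{proof}

\begin{lemma}[Backward innovation]\label{lem:backward}
At a regular step, $\Pi_tB^l$ is injective for $2\le l\le L$, and so is $\Pi_tF^L$. If $\omega\geq1$ and $\|\psi\|_{H^1}\le\omega\|\psi\|$, then
\[
\|\Pi_tB^l\psi\|\ge c\,\omega^{-(d+1)/2}\|\psi\| .
\]
\end{lemma}

\begin{proof}
We begin with $l=L$. Write $p=p^{L-1}$. By Lemma~\ref{lem:forward} there are $v_0,\dots,v_D\in\Pi_t\cH$ whose inner products with $h^{L-1}(x)$ are $p(x),p(x)x_1,\dots,p(x)x_D$. These functions are linearly independent on $S$, so the $v_k$ are linearly independent. Let $(v_k^*)$ be the dual basis of their span and set $\gamma_k=I_Lv_k^*$. Then $(\gamma_0,\gamma)=(\gamma_0,\dots,\gamma_D)$ is a nondegenerate Gaussian vector in $\Gamma_t$.

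Let $\mathcal R\supseteq\cP_t$ be generated by its orthogonal complement in $\Gamma$. By \eqref{eq:Z},
\[
z^L(x)=p(x)\bigl(\gamma_0+\gamma\cdot x+m(x)\bigr)
\]
with $m$ measurable for $\mathcal R$. By Lemma~\ref{lem:smooth}, $m$ is almost surely Lipschitz. Since $\delta^L=a_t\phi'(z^L)$ and $p>0$,
\[
\|\Pi_tB^L\psi\|^2\ge\E\Var(B^L\psi\mid\mathcal R)=(1-\kappa)^2\,\E\bigl[a_t^2\Var(\Phi\mid\mathcal R)\bigr].
\]
By (R2), for large $K$ there is an event in $\mathcal R$ of positive probability on which $|a_t|\ge1/K$ and $m$ satisfies the bounds of Lemma~\ref{lem:radon}. That lemma proves both claims about $B^L$.

If $\Pi_tF^L\psi=0$, then almost surely $\int\psi\,p\,\phi(\gamma_0+\gamma\cdot x+m)\,dx$ is constant in $(\gamma_0,\gamma)$. Differentiation in $\gamma_0$ shows that the function $\Phi$ associated with $p\psi$ is constant almost everywhere. Hence $\psi=0$.

For $l<L$, test against $J_{l+1}y$ with unit vectors $y\in\Pi_t\cH$. Identity \eqref{eq:intB} gives
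\[
\|\Pi_tB^l\psi\|\ge\|\Pi_tB^{l+1}(\pi^l\psi)\| .
\]
The function $\pi^l$ is Lipschitz and bounded below. Multiplication by it changes $\|\psi\|$ and $\omega$ only by constant factors, so downward induction completes the proof.
\end{proof}

\begin{proposition}[Persistence of regularity]\label{prop:regular}
Under Assumption~\ref{ass:residual}, every step $t\le T$ is regular.
\end{proposition}

\begin{proof}
Let $t<T$ be regular. We verify the three conditions at step $t+1$.
\begin{enumerate}[label=(R\arabic*)]
\item This follows from (S1) and the update formulas.
\item We have $\Pi_ta_{t+1}=-\eta_t\Pi_tF^Lr_t$. This is nonzero by Lemma~\ref{lem:backward}, because $r_t\not\equiv0$.
\item For $\theta,e\in S$ put $\psi_{\theta,e}(x)=r_t(x)\phi'(\theta\cdot x)(e\cdot x)$. Let $Q'$ project onto the orthogonal complement of the $\delta_s^2(x)$ with $s<t$. Since $w_t\neq0$ almost surely, \eqref{eq:w} gives
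\[
\Var(e\cdot w_{t+1}\mid\cP_{t+1})=\eta_t^2\,\|Q'B^2\psi_{\theta,e}\|^2\Big|_{\theta=w_t/|w_t|} .
\]
This is bounded above. Since $Q'\Pi_t=\Pi_t$, it remains to show that $\inf_{\theta,e}\|\Pi_tB^2\psi_{\theta,e}\|>0$.

Suppose the infimum is zero. Choose a minimizing sequence along which $(\theta_i,e_i)\to(\theta,e)$ and $\psi_{\theta_i,e_i}\to\psi$ weakly in $L^2(M)$. Then $\Pi_tB^2\psi=0$. Off the hyperplane $\theta\cdot x=0$ we have $\psi=\psi_{\theta,e}$. By Assumption~\ref{ass:residual} and continuity, $\psi$ is nonzero on an open set. This contradicts Lemma~\ref{lem:backward}.\qedhere
\end{enumerate}
\end{proof}

\section{Infinite-to-finite: convergence of the trained matrices}\label{sec:finite}

We use Yang's Master Theorem \cite[Theorem 2.10 and Remark 2.12]{tp3} in the following form. A \emph{program} is a fixed finite list of vectors in $\R^n$. They are obtained from $w_0^{(n)}$ and $a_0^{(n)}$ by coordinatewise Lipschitz maps and by multiplication with the initial matrices and their transposes. The coordinate average of a polynomially bounded function of these vectors converges almost surely to its expectation at certain limit variables.

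Coordinatewise maps act on the limit variables directly. The limit of $Wx$ is a Gaussian part plus a correction. The Gaussian parts have covariances $\E[xx']$. They form independent families for the different matrices and transposes, independent of the initial vectors. The correction lies in the span of the earlier inputs $y_i$ of $W^\top$, and its inner product with $y_i$ is that of $x$ with the Gaussian part of $W^\top y_i$. By the argument for \eqref{eq:span}, the two parts are $I_lx$ and $J_l^*x$. The limit variables are thus obtained by running the program on $\cH$.

\begin{proposition}[Convergence of singular values]\label{prop:finite}
Under Assumption~\ref{ass:residual}, the singular-value sequences of
\[
A_l^{(n)}\quad(2\le l\le L)\qquad\text{and}\qquad A_{l+1}^{(n)}W_{l,T}^{(n)}(A_l^{(n)})^\top\quad(2\le l<L)
\]
converge in $\ell^2$, in probability, to those of $A_l$ and $A_{l+1}W_{l,T}A_l^*$.
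\end{proposition}

\begin{proof}
With probability tending to one, the initial matrices have operator norm at most $3$ and the initial vectors have norm at most $2$. On this event all parameters, fields and residuals up to time $T$ have deterministically bounded norms.

Write $v^{(n)}\rightsquigarrow v$ if for every $\eps>0$ some program vector $y^{(n)}$ with limit $y$ satisfies $\|v-y\|\le\eps$ and $\Prob(\|v^{(n)}-y^{(n)}\|>\eps)\to0$. Programs can be merged, so this relation implies convergence of inner products in probability. It is preserved by Lipschitz maps, by the initial matrices and their transposes, and by linear combinations with convergent coefficients. It is also preserved by the two remaining operations.

\emph{Gates.} Let $z^{(n)}\rightsquigarrow z$ and $g^{(n)}\rightsquigarrow g$, with $\Prob(z=0)=0$. In $\phi'(z)g$, replace $g$ by its truncation $g_K$ at level $K$, and interpolate $\phi'$ linearly on $[-\eps,\eps]$. The result is Lipschitz in $(z,g)$. The error is at most $|g-g_K|+Kb(z)$, where $b$ is a Lipschitz cutoff equal to $1$ on $[-\eps,\eps]$ and supported in $[-2\eps,2\eps]$. The norms of both error terms converge. Their limits are small if we choose first $K$ large and then $\eps$ small.

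\emph{Integrals.} Let $X^{(n)}(x)\rightsquigarrow X(x)$ for each $x$, with bounded norms and $X$ continuous. Choose a Riemann sum close to $\int X\,dx$. At width $n$, the squared error of the same sum is the integral of $\ip{X^{(n)}(x)}{X^{(n)}(y)}$ against a fixed finite signed measure. By bounded convergence it tends in probability to the squared error in $\cH$.

By Proposition~\ref{prop:regular} and Lemmas~\ref{lem:forward} and~\ref{lem:smooth}, every limiting preactivation is almost surely nonzero and every limiting field is continuous. Induction shows that all fields and residuals converge. The Riemann-sum argument applies equally to $r_t\,\delta_t^l\otimes h_t^{l-1}$ in the Hilbert--Schmidt norm.

Up to an arbitrarily small Hilbert--Schmidt error, each matrix in the statement is therefore a fixed finite sum of rank-one terms with convergent coefficients and Gram matrices. The singular values of such a sum are continuous in these data. The $\ell^2$ distance between singular-value sequences is at most the Hilbert--Schmidt distance, which finishes the proof.
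\end{proof}

\begin{remark}[Minibatches]
Each integral may be replaced by an average over a fresh uniform sample from $M$ whose size tends to infinity with $n$. Given the current weights, the mean squared error of each update is then $o(1)$ in the norms used above. The proposition and the theorems below are unchanged.
\end{remark}

\section{Spectral exponent and effective-rank windows}

Assumption~\ref{ass:residual} is in force from now on. The upper bounds use the classical method of piecewise polynomial approximation \cite{bs}.

\begin{lemma}[Smoothness bounds singular values]\label{lem:upper}
Let $X:S\to\cH$ be $s$-H\"older with $0<s<1$, or $C^1$ with $(s-1)$-H\"older derivative and $1<s<2$. Then the operator $\psi\mapsto\int\psi X\,dx$ on $L^2(M)$ satisfies $\sigma_j\le Cj^{-1/2-s/d}$.
\end{lemma}

\begin{proof}
Partition $M$ into at most $N$ cells of diameter at most $CN^{-1/d}$. On each cell replace $X$ by a constant if $s<1$, and by an affine Taylor polynomial if $s>1$. This gives an operator of rank at most $(D+1)N$ within Hilbert--Schmidt distance $CN^{-s/d}$. Hence $N\sigma_{(D+2)N}^2\le CN^{-2s/d}$.
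\end{proof}

By Lemma~\ref{lem:smooth}, at every step $t\le T$,
\begin{equation}\label{eq:upper}
\sigma_j(F^l)\le Cj^{-\frac12-\frac3{2d}},\qquad \sigma_j(B^l)\le Cj^{-\frac12-\frac1{2d}} .
\end{equation}

\begin{lemma}[Lower bound on the innovation]\label{lem:lower}
Let $t<T$, $2\le l\le L$ and $1\le k\le L$. Let $\pi$ be a positive Lipschitz function on $M$. Then, at step $t$,
\[
\sigma_j\bigl(\Pi_tB^l\,r\pi\,(F^k)^*\Pi_t\bigr)\ge c\,j^{-\alpha}\qquad(j\ge1).
\]
\end{lemma}

\begin{proof}
Choose a small ball in $M$ on which $|r|\ge c$. With $\omega=Cj^{1/d}$ and $C$ large, its inner half contains points $x_1,\dots,x_j$ such that all the points $\pm x_i$ are $4/\omega$-separated. Fix a smooth radial bump $b$ supported in the unit ball of $\R^D$, with $b(0)=1$. For $\zeta\in\R^j$ define the even function
\[
\xi(x)=\sum_{i=1}^j\zeta_i\bigl(b(\omega(x-x_i))+b(\omega(x+x_i))\bigr).
\]
The bumps have disjoint supports. Thus $\|\xi\|_{H^s(S)}\le C\omega^{s-(D-1)/2}|\zeta|$ for integers $s\ge0$, and for all $s\ge0$ by interpolation. Write $\xi=\cT u$ as in \eqref{eq:bach}. Each bump meets $M$ in volume at most $C\omega^{-d}$, and the points $x_i$ lie on $M$. We obtain
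\begin{equation}\label{eq:test}
\|u\|\le C\omega^{3/2}|\zeta|,\qquad \|r\xi\|_{L^2(M)}\ge c\,\omega^{-d/2}|\zeta|,\qquad \|\xi\|_{H^1(M)}\le C\omega^{1-d/2}|\zeta| .
\end{equation}
The vectors $v=\Xi^ku$ form a $j$-dimensional subspace of $\Pi_t\cH$, and $(F^k)^*v=p^k\xi$. The function $\psi=r\pi p^k\xi$ satisfies $\|\psi\|_{H^1}\le C\omega\|\psi\|$ by \eqref{eq:test}. Lemma~\ref{lem:backward} now gives
\[
\|\Pi_tB^l\psi\|\ge c\,\omega^{-(d+1)/2}\,\omega^{-d/2}|\zeta|\ge c\,\omega^{-d-2}\|v\| .
\]
Since $\omega^{-d-2}\asymp j^{-\alpha}$, the min--max principle proves the claim.
\end{proof}

\begin{theorem}[Power law for the learned matrices]\label{thm:spectral}
Under Assumption~\ref{ass:residual} there are $c,C>0$ such that, for every $2\le l\le L$,
\[
c\,j^{-1-2/d}\le\sigma_j(A_l)\le C\,j^{-1-2/d}\qquad(j\ge1).
\]
There is a sequence $j_n\to\infty$ such that, with probability tending to one, the same bounds hold for $A_l^{(n)}$, simultaneously for all $l$ and all $j\le j_n$.
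\end{theorem}

\begin{proof}
By \eqref{eq:upper} and \eqref{eq:kyfan}, $\sigma_j(G_{l,t})\le Cj^{-\alpha}$ for each $t$. A second use of \eqref{eq:kyfan} gives the same bound for $A_l=-\sum_{t<T}\eta_tG_{l,t}$.

Now let $t=T-1$. For $s<t$, the fields $\delta_s^l$ and $h_s^{l-1}$ are $\cP_t$-measurable. Hence
\begin{equation}\label{eq:last}
\Pi_tA_l=-\eta_t\Pi_tG_{l,t},\qquad A_l\Pi_t=-\eta_tG_{l,t}\Pi_t .
\end{equation}
It follows that $\sigma_j(A_l)\ge\eta_t\,\sigma_j(\Pi_tG_{l,t}\Pi_t)$. Lemma~\ref{lem:lower} with $k=l-1$ and $\pi=1$ gives the lower bound. The finite-width statement follows from Proposition~\ref{prop:finite} by a diagonal argument, after halving $c$ and doubling $C$.
\end{proof}

Following \cite{gsa}, let $R_\eps(A)$ be the least rank that retains a fraction $1-\eps$ of $\sum_j\sigma_j(A)^2$.

\begin{corollary}[Depth rigidity and window size]\label{cor:rank}
For $J\ge2$ and $0<\eps\le\frac12$, every layer $2\le l\le L$ satisfies
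\[
\Bigl|\frac{\log\bigl(\sigma_1(A_l)/\sigma_J(A_l)\bigr)}{\log J}-\alpha\Bigr|\le\frac C{\log J},
\qquad R_\eps(A_l)\asymp\eps^{-d/(d+4)} .
\]
For fixed $J$ and $\eps$, the same bounds hold for $A_l^{(n)}$ with probability tending to one.
\end{corollary}

\begin{proof}
Take logarithms in Theorem~\ref{thm:spectral} for the first claim. For the second, $\sum_{j>R}\sigma_j(A_l)^2\asymp R^{-1-4/d}$. These sums converge at finite width by Proposition~\ref{prop:finite}.
\end{proof}

\begin{corollary}[Feature learning preserves the kernel exponents]
Let $t<T$. On $L^2(M)$, the feature kernel $\ip{h_t^l(x)}{h_t^l(y)}$ of each layer has eigenvalues $\asymp j^{-1-3/d}$. The tangent kernel, which is the Gram kernel of
\[
x\longmapsto\bigl(\delta_t^1(x)\,x,\ \bigl(\delta_t^l(x)\otimes h_t^{l-1}(x)\bigr)_{l=2}^L,\ h_t^L(x)\bigr),
\]
has eigenvalues $\asymp j^{-1-1/d}$.
\end{corollary}

\begin{proof}
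The upper bounds follow from Lemma~\ref{lem:upper} with $s=\frac32$ and $s=\frac12$. For the feature kernel, \eqref{eq:test} gives $\|(F^l)^*\Xi^lu\|=\|p^l\xi\|\ge c\,\omega^{-(d+3)/2}\|\Xi^lu\|$ on a space of dimension $j$.

For the tangent kernel, apply $\int\xi\,\delta^L\otimes h^{L-1}dx$ to the fixed vector $\Xi^{L-1}1$. The result is a nonzero constant multiple of $B^L(p^{L-1}\xi)$. By Lemma~\ref{lem:backward}, the quadratic form of the kernel is at least $c\,\omega^{-d-1}\|\xi\|^2$ on the $j$-dimensional space of test functions $\xi$.
\end{proof}

\begin{remark}[The full weight matrix]
The initial matrix has norm $2+o(1)$, so $|\sigma_j(W^{(n)}_{l,T})-\sigma_j(A_l^{(n)})|\le2+o(1)$. The power law is therefore visible in the full matrix wherever it lies well above the initial bulk. For example, let the last step be $\eta\ge1$ and fix the earlier steps. Both constants in Theorem~\ref{thm:spectral} are then of order $\eta$. Hence $\sigma_j(W_{l,T}^{(n)})\asymp\eta j^{-\alpha}$ for $j\le c\,\eta^{1/\alpha}$, with probability tending to one.
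\end{remark}

\section{Angular transport across adjacent layers}

Equal exponents say nothing about singular vectors. The angular statement comes from Lemma~\ref{lem:intertwine}, in which the same function $\pi^l$ appears in the forward and the backward identity. This produces a positive operator inside the product of adjacent layers. We first show that the remaining terms are smoother. Throughout, $t=T-1$ and $\Pi=\Pi_t$.

\begin{lemma}[The past component of the features is smoother]\label{lem:past}
For $1\le l\le L$, we have $\sigma_j((1-\Pi)F^l)\le Cj^{-\frac12-\frac7{4d}}$.
\end{lemma}

\begin{proof}
Fix $x,x'\in S$. Put $\eps=|x-x'|$ and $\Delta X=X(x)-X(x')$. We prove by induction on $l$ that
\begin{equation}\label{eq:gain}
\|(1-\Pi)\Delta H^l\|+|\ip{h^l(x)}{\Delta H^l}|\le C\eps^{3/4}.
\end{equation}
Lemma~\ref{lem:upper} with $s=\frac74$ then gives the claim. Write $z=z^l(x)$ and
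\[
\Delta H^l=\phi'(z)\,\Delta Z^l+\bigl(\Delta\phi'(z^l)\bigr)Z^l(x').
\]
The variables $Z^l(x')$, $h^l(x)$ and $\Delta z^l/\eps$ are dominated by an envelope. By Lemma~\ref{lem:gate}, the second summand contributes $O(\eps)$ to both terms of \eqref{eq:gain}. Since $\Delta Z^1=0$, this settles $l=1$.

For $l\ge2$ we have $\Delta Z^l=\sum_{k=2}^l\beta^{l-k}W_{k,t}\Delta H^{k-1}$. The conditional mean of $W_{k,t}\Delta H^{k-1}$ given $\cP_t$ is
\[
\bigl(I_k(1-Q_k)+(W_{k,t}-W_{k,0})+J_k^*\bigr)\Delta H^{k-1}.
\]
The first two operators vanish on $\Pi\cH$, so they contribute $O(\eps^{3/4})$ by induction. For the third there are two cases.
\begin{itemize}
\item If $k\ge3$, then $J_k^*\Delta H^{k-1}$ lies in the closed span of the earlier inputs of $J_k$. The images of these inputs are $\cP_t$-measurable. Hence $\|J_k^*\Delta H^{k-1}\|\le\|(1-\Pi)\Delta H^{k-1}\|$.
\item If $k=2$, then \eqref{eq:jump} gives $\|\Delta H^1\|_{L^{4/3}}\le C\eps^{3/4}$. Since $\|J_2y\|_{L^4}\le C\|y\|$, H\"older's inequality gives $\|J_2^*\Delta H^1\|\le C\eps^{3/4}$.
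\end{itemize}
Thus $\|\E[\Delta Z^l\mid\cP_t]\|\le C\eps^{3/4}$. Next, by \eqref{eq:Z},
\[
\Cov(z,\Delta Z^l\mid\cP_t)=\sum_{k=2}^l\beta^{2(l-k)}\ip{Q_kh^{k-1}(x)}{\Delta H^{k-1}} .
\]
This is $O(\eps^{3/4})$ by induction, because $(1-Q_k)h^{k-1}(x)$ is $\cP_t$-measurable. Gaussian regression and $\Var(z\mid\cP_t)\ge c$ now give $\|\E[\Delta Z^l\mid\cP_t,z]\|\le C\eps^{3/4}$. This controls both $\E[\phi'(z)\Delta Z^l\mid\cP_t]$ and $\E[\phi(z)\phi'(z)\Delta Z^l]$, and proves \eqref{eq:gain}.
\end{proof}

\begin{proposition}[Spectrum of the interface]\label{prop:interface}
For $2\le l<L$, we have $\sigma_j(A_{l+1}W_{l,T}A_l^*)\asymp j^{-2\alpha}$.
\end{proposition}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:spectral} and \eqref{eq:kyfan}. For the lower bound, set $\mathcal C=\Pi B^{l+1}\,r\pi^l\,(F^{l-1})^*\Pi$. Identities \eqref{eq:intF} and \eqref{eq:intB} say that
\[
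\Pi G_{l+1}I_l\Pi=\mathcal C,\qquad \Pi G_l^*J_{l+1}\Pi=\mathcal C^* .
\]
Split $W_{l,T}=I_l\Pi+I_l(1-\Pi)+J_l^*+A_l$. By \eqref{eq:last}, and because $J_{l+1}$ preserves $\Pi\cH$,
\[
\Pi\,A_{l+1}W_{l,T}A_l^*\,J_{l+1}\Pi=\eta_t^2\,(\mathcal C\mathcal C^*+\mathcal E),
\]
where
\[
\mathcal E=\Pi B^{l+1}r\,(F^l)^*\bigl(I_l(1-\Pi)+J_l^*+A_l\bigr)F^{l-1}\,r\,(B^l)^*J_{l+1}\Pi .
\]
The first of the three terms contains the factor $(1-\Pi)F^{l-1}$. In the second, the range of $J_l^*F^{l-1}$ is $\cP_t$-measurable by \eqref{eq:span}, so $(F^l)^*$ may be replaced by $((1-\Pi)F^l)^*$. The third contains the extra factor $A_l$. Lemma~\ref{lem:past}, \eqref{eq:upper} and Theorem~\ref{thm:spectral} therefore give $\sigma_j(\mathcal E)\le Cj^{-2\alpha-1/(4d)}$. With Lemma~\ref{lem:lower},
\[
\sigma_j(A_{l+1}W_{l,T}A_l^*)\ge\eta_t^2\bigl(\sigma_{2j}(\mathcal C)^2-\sigma_j(\mathcal E)\bigr)\ge c\,j^{-2\alpha}
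\]
for all large $j$. Monotonicity extends the bound to all $j$, with a smaller constant.
\end{proof}

\begin{theorem}[Transport of dominant windows at every scale]\label{thm:angular}
Under Assumption~\ref{ass:residual} there are an integer $K$ and a constant $c>0$ with the following property. Let $V_l^{(R)}\in\R^{n\times R}$ have as columns any Euclidean orthonormal choice of the top $R$ right singular vectors of $A_l^{(n)}$. For every $R\ge1$ and $2\le l<L$, with probability tending to one as $n\to\infty$,
\[
\sigma_R\Bigl((V_{l+1}^{(KR)})^\top\,W_{l,T}^{(n)}\,V_l^{(KR)}\Bigr)\ge c .
\]
\end{theorem}

\begin{proof}
Write $A=A_l^{(n)}$, $A'=A_{l+1}^{(n)}$ and $W=W_{l,T}^{(n)}$. Let $P$ and $P'$ project onto the two windows of size $KR$. Then
\[
A'WA^\top=A'(P'WP)A^\top+A'(1-P')WA^\top+A'P'W(1-P)A^\top .
\]
By \eqref{eq:kyfan},
\begin{align*}
\sigma_{5R}(A'WA^\top)\le{}&\sigma_R(A')\,\sigma_R(P'WP)\,\sigma_R(A)\\
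&+\|W\|_2\bigl(\sigma_{KR+1}(A')\sigma_R(A)+\sigma_R(A')\sigma_{KR+1}(A)\bigr).
\end{align*}
Insert Theorem~\ref{thm:spectral} and Propositions~\ref{prop:finite} and~\ref{prop:interface}, and multiply by $R^{2\alpha}$. With probability tending to one,
\[
c\le C\sigma_R(P'WP)+CK^{-\alpha},
\]
where the constants do not depend on $R$ or $K$. Choose $K$ with $CK^{-\alpha}\le c/2$. The matrix $P'WP$ has the same nonzero singular values as the matrix in the statement.
\end{proof}

\begin{remark}[Deep-learning interpretation]
The matrix in Theorem~\ref{thm:angular} is the source-weighted transport of \cite{gsa}, with frames taken from the learned matrices. A fixed fraction of the directions that one layer has learned to read is passed, with gain bounded below, into directions that the next layer has learned to read. No singular-value gap or margin hypothesis is needed.
\end{remark}

\section{Conclusion}

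Gradient descent on a wide deep ReLU network produces learned matrices with spectral exponent $1+2/d$ in every hidden layer, and it couples their dominant windows at every scale. The exponent is set by the kink of the activation and the dimension of the data. It survives feature learning because each step creates a new nondegenerate Gaussian component, which the earlier steps cannot cancel.

The results have three limits. They concern the learned part of the weights, and they do not predict exponents fitted to full matrices on ranges dominated by initialization or small-batch noise. The width tends to infinity at fixed depth and step count, with no rate for $j_n$ and no uniformity of the constants in $L$ or $T$. In particular, the exponents for gradient flow and for training to convergence remain open. Finally, the block structure in channel coordinates measured in \cite{gsa} is not derived here.

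\begin{thebibliography}{99}\small
\bibitem{ba} J.~Ba, M.~A.~Erdogdu, T.~Suzuki, Z.~Wang, D.~Wu, G.~Yang. High-dimensional asymptotics of feature learning: how one gradient step improves the representation. NeurIPS, 2022.
\bibitem{bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR} 18, 2017.
\bibitem{bb} A.~Bietti, F.~Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
\bibitem{bs} M.~Sh.~Birman, M.~Z.~Solomyak. Estimates of singular numbers of integral operators. \emph{Russian Math.\ Surveys} 32, 1977.
\bibitem{bog} V.~I.~Bogachev. \emph{Gaussian Measures}. AMS, 1998.
\bibitem{cyzg} Z.~Chen, G.~Yang, Q.~Zhao, Q.~Gu. Global convergence and rich feature learning in $L$-layer infinite-width neural networks under $\mu$P parametrization. ICML, 2025. arXiv:2503.09565.
\bibitem{ccff} L.~Chizat, M.~Colombo, X.~Fern\'andez-Real, A.~Figalli. Infinite-width limit of deep linear neural networks. \emph{Comm.\ Pure Appl.\ Math.} 77, 2024.
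\bibitem{def} L.~Defilippis et al. Scaling laws and spectra of shallow neural networks in the feature learning regime. Preprint, 2025.
\bibitem{lpb} C.~Lauditi, C.~Pehlevan, B.~Bordelon. Spectral dynamics in deep networks: feature learning, outlier escape, and learning rate transfer. arXiv:2605.07870, 2026.
\bibitem{lp} J.~Li, V.~Papyan. Residual Alignment: uncovering the mechanisms of residual networks. NeurIPS, 2023.
\bibitem{gsa} Z.~Liu, W.~Wang, J.~Wang, P.~Wang, X.~Sui, C.~Ruan, N.~Ling, W.~Jiang. Geometric and Spectral Alignment for Deep Neural Network II. arXiv:2605.02111, 2026.
\bibitem{mm} C.~H.~Martin, M.~W.~Mahoney. Implicit self-regularization in deep neural networks: evidence from random matrix theory and implications for learning. \emph{JMLR} 22, 2021.
\bibitem{pxz} E.~Paquette, K.~L.~Xiao, Y.~Zhu. Power-law spectrum of the random feature model. arXiv:2603.14578, 2026.
\bibitem{thamm} M.~Thamm, M.~Staats, B.~Rosenow. Random matrix analysis of deep neural network weight matrices. arXiv:2203.14661, 2022.
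\bibitem{vy} M.~Velikanov, D.~Yarotsky. Universal scaling laws in the gradient descent training of neural networks. arXiv:2105.00507, 2021.
\bibitem{tp3} G.~Yang. Tensor Programs III: neural matrix laws. arXiv:2009.10685, 2020.
\bibitem{tp4} G.~Yang, E.~J.~Hu. Tensor Programs IV: feature learning in infinite-width neural networks. ICML, 2021.
\bibitem{yl} G.~Yang, E.~Littwin. Tensor Programs IVb: adaptive optimization in the infinite-width limit. Preprint, 2023.
\end{thebibliography}

\end{document}
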